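# Extremal Decoding Thresholds for Linear Codes with the Weight Spectrum of a Regular LDPC Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** First moment bounds for regular low-density parity-check codes see the code only through Gallager's weight spectrum. We ask what this function implies about the threshold of an arbitrary binary linear code. Throughout, the variable degree is $l\ge3$ and the check degree $r>l$ is even. We find the best possible threshold exactly. We construct linear codes with Gallager's spectrum that are decodable on every binary memoryless symmetric channel of capacity above an explicit value, and a known inequality shows that this value cannot be lowered. We then consider the worst threshold among linear codes whose spectrum is at most Gallager's. On the erasure and Gaussian channels we determine its gap to capacity to leading order, as the degrees grow at fixed rate. It is the gap of the regular LDPC codes themselves, and is smaller than the first moment gap by a constant factor. On the binary symmetric channel we determine it asymptotically within a factor $4/3$.

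## I. Introduction

When Gallager [1] introduced low-density parity-check (LDPC) codes, he computed the growth rate of their average weight distribution and deduced from it a range of noise in which maximum a posteriori (MAP) decoding succeeds. This approach separates the code from the channel. It was developed further in the typical-pairs bound of Aji et al. [2] and in the work of Shamai and Sason [3].

Vuffray and Misiakiewicz [4] reach a criterion of the same kind through loop calculus. They expand the partition function around the ferromagnetic fixed point and apply a first moment method to the loop series. The code enters through one function $f$, the growth rate of the average number of loops. Their thresholds fall short of the MAP threshold. They attribute the loss to $f$ and propose to replace it by a quenched growth rate. A similar shortfall of the typical-pairs bound had been found with the replica method [5].

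The exact conditional entropy of random regular codes has been obtained by interpolation and spatial coupling [6]. That proof uses the randomness of the graph, so it does not tell us how much is already implied by $f$. In the opposite direction, an inequality of Samorodnitsky bounds the weight distribution of any linear code by its conditional entropy on the erasure channel. It has been used to transfer decoding guarantees between channels [7], [8].

Ferromagnetic loops are codewords, so $f$, maximized over the check degrees of a loop, is determined by the weight spectrum. The spectrum makes sense for any linear code, with or without a sparse graph. This suggests a question that, to our knowledge, has not been considered: *how good, and how bad, can a linear code with this spectrum be?*

We answer the first half exactly, for even check degrees and all symmetric channels. Gallager's spectrum turns out to be the upper envelope of the spectra of shorter random codes. These can be nested into a single linear code, which meets the limit set by Samorodnitsky's inequality.

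We answer the second half to leading order at large even check degree, on the erasure and Gaussian channels. No linear code whose spectrum is at most Gallager's is asymptotically worse than the regular LDPC codes. The spectrum therefore determines the sharp constant that the first moment method misses. On the binary symmetric channel we recover only part of this constant.

Section II states the theorems. Section III constructs the best codes. Section IV identifies the term that the first moment method discards and uses it to bound the worst threshold. Section V lists what remains open.

## II. Main Results

### A. Linear Codes with Gallager's Spectrum on BMS Channels

Entropies and capacities are in nats, and $h$ is the binary entropy function. Let $l\ge3$, let $r>l$ be even, and put $\alpha=l/r$ and $R=(1-\alpha)\ln2$. Gallager's spectrum is

$$a(x)=-(l-1)h(x)+\alpha\inf_{z>0}\ln\frac{(1+z)^r+(1-z)^r}{2z^{rx}}.\tag{1}$$

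In the notation of [4] it equals $\max_{\underline y}f(x,x,\underline y,\rho)$. It is continuous on $[0,1]$, with $a(x)=a(1-x)$, $a(0)=0$ and $a(1/2)=R$.

Consider a sequence of binary linear codes of lengths $n\to\infty$, with $A_w$ codewords of weight $w$.

- The sequence is *dominated by* $a$ if $A_w\le e^{na(w/n)+o(n)}$ uniformly in $w$.
- It *has spectrum* $a$ if, in addition, for every $x$ with $a(x)>0$ there are weights $w_n$ with $w_n/n\to x$ and $A_{w_n}\ge e^{na(x)-o(n)}$.

For random $(l,r)$-regular LDPC codes, $\mathbb E A_w\le n^{O(1)}e^{na(w/n)}$ [1], [4]. By Markov's inequality, typical regular codes are dominated by $a$.

We use the input alphabet $\{-1,1\}$. A binary memoryless symmetric (BMS) channel can be written as

$$W(dy\mid\sigma)=(1+\sigma y)\,\omega(dy),$$

where $\omega$ is a symmetric probability measure on $[-1,1]$. Its capacity $C$ and its second moment $g$ are

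$$C=\int(1+y)\ln(1+y)\,\omega(dy),\qquad g=\int y^2\,\omega(dy).$$

The binary erasure channel (BEC) has $g=1-\epsilon$ and the binary symmetric channel (BSC) has $g=(1-2p)^2$. We also consider the binary-input additive white Gaussian noise channel (BAWGNC). Each of these three families is ordered by degradation. Within each, $g$ is a smooth, strictly increasing function of $C\in(0,\ln2)$.

Let $X$ be a uniform codeword, $Y$ the channel output, and $X'$ an independent sample from the posterior given $Y$. The bit-error probability of the sampling decoder of [4] is

$$P^{\rm bit}=\frac1n\sum_{i=1}^n\mathbb P[X_i\ne X_i'].$$

It lies between the bit-MAP error probability and twice that value. The *threshold* of a code sequence on one of the three families is the infimum of the capacities at which $P^{\rm bit}\to0$. A smaller threshold is better.

### B. The Best and the Worst Threshold

Define

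$$z_*=\exp\Big(-\max_{0<x\le1}\frac{a(x)}x\Big),\qquad C_*=\ln\frac2{1+z_*}.\tag{2}$$

**Theorem 1 (Best threshold).** *Let $l\ge3$ and let $r>l$ be even.*

*(a) There is a sequence of linear codes with spectrum $a$ for which $P^{\rm bit}$ and the block-MAP error probability tend to zero on every BMS channel with $C>C_*$.*

*(b) Every sequence of linear codes with spectrum $a$ has $\liminf P^{\rm bit}>0$ on every BMS channel with $C<C_*$.*

Part (b) follows quickly from [7]. The new statement is part (a).

For the next two theorems, fix a rational $\alpha\in(0,1)$ and one of the three families. Let $g_R$ be the value of $g$ at capacity $R$, and put

$$\gamma=\alpha\,g_R^{\,r}.$$

Let $C_{\rm worst}$ be the supremum of the thresholds of all sequences of linear codes dominated by $a$. We let $r\to\infty$ through even integers for which $l=\alpha r$ is an integer.

**Theorem 2 (Worst threshold for the BEC and the BAWGNC).** *On the BEC,*

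$$\gamma\ln2\le C_{\rm worst}-R\le(\ln2+o(1))\,\gamma.$$

*On the BAWGNC,*

$$\tfrac12\gamma\le C_{\rm worst}-R\le\big(\tfrac12+o(1)\big)\gamma.$$

**Theorem 3 (Worst threshold for the BSC).** *On the BSC,*

$$\tfrac12\gamma\le C_{\rm worst}-R\le\big(\tfrac23+o(1)\big)\gamma.$$

The lower bounds hold for every sequence of $(l,r)$-regular LDPC codes. They come from Gallager's converse [1] and its extension [9]. The new statements are the upper bounds, which assume no sparse graph.

*Remark 4.* The criteria of [2] and [4] require $C-R\ge(1-o(1))\gamma$. At the other extreme,

$$C_*-R=(1+o(1))\,\alpha\,(e^R-1)^r.\tag{3}$$

Both facts are verified in Section IV-C. Since $e^R-1<R/\ln2\le g_R$, the gap of the best codes is smaller than that of regular LDPC codes by a factor exponential in $r$. Table I shows the difference at small degrees.

| $l$ | $r$ | $\epsilon_{\rm MAP}$ | $\epsilon_*$ | $\epsilon_{\rm Sh}$ | $p_{\rm MAP}$ | $p_*$ | $p_{\rm Sh}$ |
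|---|---|---|---|---|---|---|---|
| 3 | 4 | 0.7460 | 0.7483 | 0.7500 | 0.2101 | 0.2136 | 0.2145 |
| 3 | 6 | 0.4882 | 0.4953 | 0.5000 | 0.1010 | 0.1085 | 0.1100 |
| 4 | 6 | 0.6657 | 0.6664 | 0.6667 | 0.1726 | 0.1738 | 0.1740 |

*Table I. The noise levels $\epsilon_*$ (BEC) and $p_*$ (BSC) have capacity $C_*$ and are numerical evaluations of (2). The MAP thresholds of the LDPC ensembles and the Shannon thresholds are those quoted in [4].*

## III. Conditional Entropy, Envelopes and Staircase Codes

### A. The Conditional Entropy and the Bit-Error Probability

For a fixed code, write $H(W)=H(X\mid Y)$. We use three known facts. The first is Fano's inequality,

$$H(W)\le n\,h(P^{\rm bit}).\tag{4}$$

The second is that the BEC and the BSC are extremal among BMS channels of capacity $C$ [10], [11]:

$$H({\rm BEC}_C)\le H(W)\le H({\rm BSC}_C).\tag{5}$$

The third is Samorodnitsky's inequality in the sharp form of [7]. After the MacWilliams transform, it states that for every linear code and every $z\in[0,1]$,

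$$\ln\sum_wA_wz^w\le H({\rm BEC}_C),\qquad C=\ln\frac2{1+z}.\tag{6}$$

To pass from entropy back to bit errors we use a standard area argument [12]; see also [13, Lemma 7].

**Lemma 5.** *Let $\widetilde W$ be a BMS channel degraded from $W$, with capacity $\widetilde C<C$. Then on $W$,*

$$P^{\rm bit}\le\frac{H(\widetilde W)}{n(C-\widetilde C)}.$$

*Proof.* Let $Z$ be the degraded output. Put $V_i=(Y_{<i},Z_{>i})$ and $u_i=\mathbb E[X_i\mid V_i]$. Let $\iota(u)$ be the value of $I(X_1;Y_1\mid Z_1)$ for a single input of mean $u$. The chain rule gives

$$H(\widetilde W)\ge I(X;Y\mid Z)=\sum_i\mathbb E\,\iota(u_i).$$

The function $\iota$ is concave by data processing, with $\iota(0)=C-\widetilde C$ and $\iota(\pm1)=0$. Hence $\iota(u)\ge(C-\widetilde C)(1-|u|)$. Finally,

$$\mathbb P[X_i\ne X_i']=\tfrac12\mathbb E\big[1-\mathbb E[X_i\mid Y]^2\big]\le\tfrac12\mathbb E[1-u_i^2]\le\mathbb E[1-|u_i|].\qquad\blacksquare$$

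### B. Gallager's Spectrum as an Envelope

A random code with $e^{nk}$ words, supported on $nL$ of the $n$ coordinates, has average spectrum

$$\xi\mapsto k-L\big(\ln2-h(\xi/L)\big).$$

This curve is tangent to $a$ at $x$ when

$$L(x)=x\big(1+e^{a'(x)}\big),\qquad k(x)=a(x)+L(x)\big(\ln2-h(x/L(x))\big).\tag{7}$$

Call the tangent curve $\varphi_x$. It is defined on $[0,L(x)]$.

**Lemma 6.** *There is $\delta\in(0,1/2)$ such that $a<0$ on $(0,\delta)$, $a(\delta)=0$, and $a'>0$ on $[\delta,1/2)$. Moreover, $L$ is strictly increasing on $(0,1/2]$ and $L(1/2)=1$.*

*Proof.* See Appendix A. $\blacksquare$

The monotonicity of $L$ forces every tangent curve to stay below $a$.

**Lemma 7.** *For $x\in[\delta,1/2]$ we have $\varphi_x\le a$ on $[0,L(x)]$ and*

$$0<k(x)\le L(x)\,C_*.\tag{8}$$

*The function $k$ is strictly increasing on $[\delta,1/2]$, and $k(1/2)=R$.*

*Proof.* For $0<\xi<\min(L(x),1/2)$,

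$$a'(\xi)-\varphi_x'(\xi)=\ln\frac{L(\xi)-\xi}{L(x)-\xi}.$$

This has the sign of $\xi-x$. So on this range $a-\varphi_x$ is smallest at $\xi=x$, where it vanishes. For $1/2<\xi\le L(x)$, the point $1-\xi$ is at least as close to $L(x)/2$ as $\xi$ is. Therefore

$$\varphi_x(\xi)\le\varphi_x(1-\xi)\le a(1-\xi)=a(\xi).\tag{9}$$

By (2) we now have $\varphi_x(\xi)\le-\xi\ln z_*$. At $\xi=L(x)z_*/(1+z_*)$ this inequality reads $k(x)\le L(x)C_*$.

On $[\delta,1/2)$ we have $x/L(x)<1/2$, because $a'>0$. Hence $k(\delta)>0$. Differentiating (7) gives

$$k'(x)=L'(x)\ln\big(2(1-x/L(x))\big),$$

so $k$ is strictly increasing. Its value at $1/2$ follows from (7). $\blacksquare$

### C. Staircase Codes and Proof of Theorem 1

Since $L$ and $k$ increase together, the tangent codes can be nested. The result is a random linear tree code. Its second moment has the same structure as in Derrida's generalized random energy model [14].

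*Proof of Theorem 1.* In this proof we write codewords over $\mathbb F_2$. Fix a large integer $m$ and an equally spaced grid $\delta=x_0<x_1<\dots<x_m=1/2$. For $1\le j\le m$ put

$$L_j=L(x_j),\quad k_j=k(x_j),\quad \varphi_j=\varphi_{x_j},\quad n_j=\lfloor nL_j\rfloor,\quad N_j=\lfloor nk_j/\ln2\rfloor,$$

and set $n_0=N_0=0$.

Draw a generator matrix with $N_m$ independent rows. Rows $N_{j-1}+1,\dots,N_j$ form block $j$. They are uniform on the first $n_j$ coordinates and zero elsewhere. A nonzero message has *level* $j$ if its last nonzero digit lies in block $j$. Its codeword is then uniform on the first $n_j$ coordinates. For large $n$ the number of such messages lies between $e^{nk_j}/4$ and $e^{nk_j}$.

*Step 1: upper bound on the spectrum.* The expected number of level-$j$ messages whose codeword has weight $w$ is at most

$$2e^{n\varphi_j(w/n)}\le2e^{na(w/n)}.$$

By Markov's inequality, with probability tending to one, $A_w\le n^2e^{na(w/n)}$ for all $w$.

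Each $\varphi_j$ increases on $[0,\delta/2]$, and $\varphi_j(\delta/2)\le a(\delta/2)<0$. Together with (9), this shows that with probability tending to one every nonzero message has a codeword of relative weight in $[\delta/2,1-\delta/2]$. In particular the encoding is injective.

*Step 2: lower bound on the spectrum.* Fix $j$, and put $\xi=x_j/L_j$ and $c=\ln2-h(\xi)$. Let $\mathcal T$ be the set of words that vanish beyond $n_j$ and have $\lfloor\xi(n_i-n_{i-1})\rfloor$ ones in $(n_{i-1},n_i]$ for each $i\le j$. These words have a common weight $nx_j+O(1)$. Let $T$ count the level-$j$ messages encoded into $\mathcal T$. Then

$$\mathbb ET=e^{n(k_j-L_jc)+o(n)}=e^{na(x_j)+o(n)}.$$

Take two distinct level-$j$ messages. If their sum has level $j$, their restrictions to block $j$ are linearly independent, so their codewords are independent. If their sum has level $i<j$, the codeword of the sum is uniform on the first $n_i$ coordinates and independent of the first codeword. Given that the first codeword lies in $\mathcal T$, the second then does so with probability $e^{-nL_ic+o(n)}$. Thus

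$$\operatorname{Var}T\le\mathbb ET\Big(1+\sum_{1\le i<j}e^{n(k_i-L_ic)+o(n)}\Big).$$

Since $\xi L_i<x_j$, Lemmas 6 and 7 give

$$k_i-L_ic=\varphi_i(\xi L_i)\le a(\xi L_i)<a(x_j).$$

Also $a(x_j)>0$. By Chebyshev's inequality, $T\ge\mathbb ET/2$ with probability tending to one.

*Step 3: decoding on the BSC.* Send the zero word over the BSC of capacity $C_*+1/m=\ln2-h(p)$. Choose $p'\in(p,1/2)$ with $\ln2-h(p')>C_*$. With probability tending to one, the first $n_j$ coordinates contain at most $p'n_j$ flips for every $j$.

A level-$j$ codeword can then be as likely as the zero word only if it is within distance $p'n_j$ of the received word on these coordinates. The probability that some codeword does this is at most

$$\sum_je^{nk_j-n_j(\ln2-h(p'))},$$

which tends to zero by (8). By Markov's and Fano's inequalities, the conditional entropy on this BSC is at most $n/m$ with probability tending to one.

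*Step 4: the limit.* For each $m$ and all large $n$, some code has the properties of Steps 1–3. Let $m$ tend to infinity slowly enough with $n$, and adjoin the all-one word to the generator matrix. This replaces $A_w$ by $A_w+A_{n-w}$ and raises conditional entropies by at most $\ln2$.

By the continuity and symmetry of $a$, the resulting sequence has spectrum $a$. Its minimum distance is at least $\delta n/2$. It satisfies $H({\rm BSC}_{\widetilde C})=o(n)$ for every $\widetilde C>C_*$.

Let $W$ be any BMS channel with $C>C_*$. Follow it by independent erasures to obtain $\widetilde W$ with $C_*<\widetilde C<C$. Then $H(\widetilde W)=o(n)$ by (5), and Lemma 5 gives $P^{\rm bit}\to0$ on $W$. The block-MAP error probability is at most $\mathbb P[X\ne X']\le2P^{\rm bit}/\delta$. This proves (a).

For (b), write $C=\ln(2/(1+z))$ with $z_*<z\le1$, and let $x_*$ attain the maximum in (2). Then $a(x_*)>0$, so (5) and (6) give

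$$H(W)\ge n\big(a(x_*)+x_*\ln z\big)-o(n)=nx_*\ln(z/z_*)-o(n).$$

The claim follows from (4). $\blacksquare$

## IV. Correction to the First Moment Method

In this section $W$ is a BEC, a BSC or a BAWGNC with $0<C<\ln2$. We write $D(\cdot\|\cdot)$ for relative entropy. Conditional relative entropies are averaged under their first argument.

### A. An Identity for the Sampling Decoder

For an uncoded uniform bit, the law of the output given the input $\sigma$ and the posterior sample $\sigma'$ is

$$Q(dy\mid\sigma,\sigma')=\frac{(1+\sigma y)(1+\sigma'y)}{1+g\sigma\sigma'}\,\omega(dy).$$

For a code, we measure the deviation from this law by

$$K=D\big(P_{Y\mid XX'}\,\big\|\,Q^{\otimes n}\big)\ge0.$$

Define also

$$\Psi_g(x)=a(x)+x\ln(1-g)+(1-x)\ln(1+g),\qquad\overline\Psi_g=\max_{\delta\le x\le1-\delta}\Psi_g(x).$$

**Lemma 8.** *If a sequence of linear codes is dominated by $a$ and $\liminf H(W)/n>0$, then*

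$$H(W)+nC+K\le n\overline\Psi_g+o(n).\tag{10}$$

*Proof.* By the definition of $Q$,

$$K=I(X';Y\mid X)-\sum_i\mathbb E\ln(1+X_i'Y_i)+\sum_i\mathbb E\ln(1+gX_iX_i').$$

The first term equals $H(X'\mid X)-H(W)$. The middle sum equals $nC$, because $(X',Y)$ has the law of $(X,Y)$. Let $w$ be the Hamming distance between $X$ and $X'$. Since $H(X'\mid X)\le\ln(n+1)+\mathbb E\ln A_w$, we obtain

$$H(W)+nC+K\le n\,\mathbb E\Psi_g(w/n)+o(n).$$

The function $\Psi_g$ is bounded, so it remains to show that $w/n\in[\delta,1-\delta]$ with probability tending to one. Summing over codewords $\tau$, we have

$$-\ln P(X\mid Y)=\ln\sum_\tau\prod_{i:\tau_i=-1}\frac{1-X_iY_i}{1+X_iY_i}.$$

The sum is the ferromagnetic loop series of [4]. Its logarithm is a function of the independent variables $X_iY_i$ and has mean $H(W)$. Changing one variable changes it by at most $\ln2$ on the BEC, and by at most the change of the log-likelihood ratio on the other two channels. By the Efron–Stein inequality its variance is $O(n)$.

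Hence $P(X'\mid Y)\le e^{-H(W)/2}$ with probability tending to one. By domination, only $e^{o(n)}$ codewords lie at a relative distance outside $[\delta,1-\delta]$ from $X$. The probability that $X'$ is one of them is at most $o(1)+e^{o(n)-H(W)/2}$, which tends to zero. $\blacksquare$

### B. A Lower Bound on the Correction

Discarding $K$ in (10) gives a first moment criterion. We will instead bound $K$ from below. Observe that

$$H(W)+nC=H(X)+D(P_Y\|\omega^{\otimes n}).\tag{11}$$

The next lemma says that $K$ controls the part of the output divergence that a little extra noise destroys.

For small $s>0$, obtain $\widetilde W$ from $W$ as follows.

| Channel | Degradation | $\lambda_W$ |
|---|---|---|
| BEC | raise the erasure probability by $s$ | $1/\ln2-1$ |
| BAWGNC | lower the signal-to-noise ratio by $s$ | $1$ |
| BSC | flip each output with probability $s$ | $1/2$ |

**Lemma 9.** *For each $0<\lambda<\lambda_W$ there is $s>0$ such that, for all $C$ in a neighborhood of $R$ and every linear code,*

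$$K\ge\lambda\big[H(W)+nC-H(\widetilde W)-n\widetilde C\big].$$

*Proof.* See Appendix B. $\blacksquare$

The value of $s$ depends neither on the code nor on $r$.

### C. Large Degrees and Proof of Theorems 2 and 3

**Lemma 10.** *Fix $\alpha$ and let $r\to\infty$. Then $\delta$ stays bounded away from zero. Put $x_g=(1-g)/2$. Uniformly for $g$ in compact subsets of $(0,1)$,*

$$\overline\Psi_g\le R+(1+o(1))\alpha g^r,\qquad\Psi_g(x_g)\ge R+(1-o(1))\alpha g^r.$$

*Proof.* See Appendix C. $\blacksquare$

*Proof of Theorems 2 and 3.* We start with the upper bounds. Fix $0<\lambda<\lambda_W$, take $s$ from Lemma 9, and fix $\beta>1/(1+\lambda)$. Let $W$ have capacity $C=R+\beta\gamma$.

Since $\gamma$ is exponentially small in $r$, we have $\alpha g^r=(1+o_r(1))\gamma$. The second moment $\widetilde g$ of $\widetilde W$ stays below $g_R$ by a constant, so $\alpha\widetilde g^{\,r}=o_r(1)\gamma$.

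Suppose that a dominated sequence does not satisfy $H(W)=o(n)$. Pass to a subsequence with $\liminf H(W)/n>0$. Because $H(\widetilde W)\ge H(W)$, Lemma 8 applies to both channels. Put

$$\Delta=H(W)/n+C-R\ge\beta\gamma,\qquad\widetilde\Delta=H(\widetilde W)/n+\widetilde C-R.$$

Lemmas 8 and 10 give

$$\Delta+K/n\le(1+o_r(1))\gamma+o_n(1),\qquad\widetilde\Delta\le o_r(1)\gamma+o_n(1),$$

where the terms $o_r(1)$ do not depend on the code sequence. Lemma 9 gives $K/n\ge\lambda(\Delta-\widetilde\Delta)$. Letting $n\to\infty$, we find

$$(1+\lambda)\beta\le1+o_r(1).$$

This is false for large $r$. So for large $r$ every dominated sequence has $H(W)=o(n)$. By Lemma 5, $C_{\rm worst}\le R+\beta\gamma$. The constant $\beta$ can be taken arbitrarily close to $1/(1+\lambda_W)$, which equals $\ln2$, $1/2$ and $2/3$ for the three channels.

For the lower bounds we recall the argument of [1], [9]. Take an $(l,r)$-regular code. Given the reliabilities $|Y_i|$, the hard-decision errors are independent, and their total conditional entropy is $n(\ln2-C)$. The entropy $H(W)$ is this quantity minus the conditional entropy of the syndrome. Bounding the latter by the sum over the $\alpha n$ checks gives

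$$\frac{H(W)}n\ge R-C+\alpha\,\mathbb E\Big[\ln2-h\Big(\frac{1-|Y_1\cdots Y_r|}2\Big)\Big].$$

The expectation is at least $g^r/2$, and it equals $g^r\ln2$ on the BEC. For $C\ge R$ we have $g\ge g_R$. By (4), decoding therefore fails for $C<R+\gamma/2$, and for $C<R+\gamma\ln2$ on the BEC. Typical regular codes are dominated by $a$, so these bounds apply to $C_{\rm worst}$. $\blacksquare$

We finally verify Remark 4. The first moment criteria count, among others, the competitors $X'$ whose joint type with $(X,Y)$ is that of an uncoded bit. In [4] this is the type $(x_0,x_c)=(0,1/2)$ on the BEC and $(p,1-p)$ on the BSC. Its exponent is

$$a(x_g)-h(x_g)+\ln2-C=\Psi_g(x_g)-C.$$

By Lemma 10 this is negative only if $C-R\ge(1-o(1))\gamma$.

For (3), put $t=(1-z_*)/(1+z_*)=e^{C_*}-1$. Then $\Psi_t(x)=C_*+a(x)+x\ln z_*$, so

$$\Psi_t(x_t)\le C_*=\overline\Psi_t.$$

Since $e^{-R/\delta}\le z_*\le e^{-2R}$, the value $t$ stays in a compact subset of $(0,1)$. Lemma 10 gives $C_*-R=(1+o(1))\alpha t^r$. Thus $t$ is exponentially close to $e^R-1$, and (3) follows.

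## V. Path Forward

### A. The Constant for the BSC

We expect the constant $2/3$ in Theorem 3 to be $1/2$, but we have not proved it. It would suffice to prove Lemma 9 with $\lambda_W=1$ for the BSC. Our argument uses only one of the two values of the degraded output. For the other value, the convexity step in Appendix B points in the wrong direction.

### B. The Worst Code at Fixed Degrees

Theorem 2 is asymptotic in the degrees. We do not know whether random regular codes are exactly the worst codes dominated by $a$, even for $(l,r)=(3,6)$ on the BEC.

### C. Other Spectra

Besides smoothness and symmetry, Theorem 1 uses only the properties in Lemma 6. It would be interesting to know which irregular ensembles have an increasing function $L$. For odd $r$ the spectrum is not symmetric, and weights above $n/2$ would need a different construction.

## Appendix A: Proof of Lemma 6

For $z\in(0,1]$ put

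$$\hat z=\frac{(1+z)^{r-1}-(1-z)^{r-1}}{(1+z)^{r-1}+(1-z)^{r-1}}.$$

It increases from $0$ to $1$ with $z$. The expression minimized in (1) is convex in $\ln z$, and it is stationary when $x/(1-x)=z\hat z$. Thus $x\in(0,1/2]$ is an increasing function of the minimizer $z\in(0,1]$.

Differentiating (1) gives

$$a'(x)=(l-1)\ln\frac x{1-x}-l\ln z=(l-1)\ln\hat z-\ln z.$$

It follows that

$$1-L(x)=(1-x)(1-\hat z^{\,l}).$$

Both factors decrease, so $L$ is strictly increasing, and $L(1/2)=1$.

Now write $z=e^{-2v}$ and $t=\tanh v$. Then $\hat z=e^{-2G(v)}$ with $G(v)=\operatorname{artanh}(t^{r-1})$, and

$$G'(v)=\frac{r-1}{\sum_{j=0}^{r-2}\cosh\big((2j-r+2)\ln t\big)}.$$

This increases strictly from $0$ to $1$ as $v$ goes from $0$ to $\infty$. So $a'=2(v-(l-1)G(v))$ is strictly concave in $v$. It vanishes at $v=0$ with positive slope, and it tends to $-\infty$ because $l\ge3$. It therefore changes sign exactly once for $v>0$.

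As a function of $x\in(0,1/2)$, the spectrum thus first decreases and then increases. Since $a(0)=0<a(1/2)$, the statement about $\delta$ follows. $\blacksquare$

## Appendix B: Proof of Lemma 9

*Reduction to one letter.* Consider the following model.

1. Draw $\nu\in[-1,1]$ from an arbitrary law, and put $u=\mathbb E\nu$.
2. Draw a bit $\sigma$ of mean $\nu$.
3. Send $\sigma$ through $W$ to obtain $y$, and degrade $y$ to $\tilde y$.
4. Draw $\sigma'$ independently from the posterior of $\sigma$ given $(\nu,y)$.

Let $P^0$ be the model with $\nu\equiv0$, so that $P^0_{y\mid\sigma\sigma'}=Q$. Put

$$K_1=D\big(P_{y\mid\tilde y\sigma\sigma'}\big\|P^0_{y\mid\tilde y\sigma\sigma'}\big),\qquad D_1=D\big(P_{y\mid\tilde y}\big\|P^0_{y\mid\tilde y}\big).$$

Return to the code, with degraded output $Z$ and $V_i=(Y_{<i},Z_{>i})$. Given $V_i$, the variables $(X_i,X_i',Y_i,Z_i)$ follow this model with $\nu=\mathbb E[X_i\mid(Y_j)_{j\ne i}]$. By (11) and the chain rule,

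$$H(W)+nC-H(\widetilde W)-n\widetilde C=\sum_i\mathbb E\,D_1(V_i).$$

Append $Z$ to $Y$ by the same kernel under both measures in the definition of $K$. The chain rule gives

$$K\ge\sum_iD\big(P_{Y_i\mid Y_{<i}ZXX'}\,\big\|\,P^0_{y\mid\tilde y\sigma\sigma'}(\cdot\mid Z_i,X_i,X_i')\big)\ge\sum_i\mathbb E\,K_1(V_i).$$

The last step uses convexity to drop the other conditioning variables. So it suffices to prove $K_1\ge\lambda D_1$ in the models that arise. All estimates below are uniform for $C$ near $R$.

*The BEC.* For a linear code, $u=\mathbb E[X_i\mid V_i]\in\{0,\pm1\}$. If $u=0$, then $D_1=0$.

If $u=\pm1$, then $\sigma=\sigma'=u$ and $D_1=s\ln2$. Given that $\tilde y$ is erased, $y$ is unerased with probability $s/(\epsilon+s)$. Under $P^0$ conditioned also on $\sigma=\sigma'=u$, this probability is $2s/(\epsilon+2s)$. Hence

$$K_1=(\epsilon+s)\ln\Big(1+\frac s{\epsilon+s}\Big)-s\ln2=\Big(\frac1{\ln2}-1-O(s)\Big)D_1.$$

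*The BAWGNC.* Let $\zeta$ be the half log-likelihood of $\tilde y$. That of $y$ is $\zeta+\eta$, where $\eta\sim N(s\sigma,s)$ given $(\sigma,\zeta)$. We condition on $\zeta$ throughout, and compare the conditional versions of $K_1$ and $D_1$.

Under $P^0$, given $(\sigma,\sigma')$, the density of $\eta$ is proportional to

$$\exp\Big(-\frac{\eta^2}{2s}+(\sigma+\sigma')\eta-\ln\cosh(\zeta+\eta)\Big).$$

Integration by parts shows that its mean is $s(\sigma+\sigma'-\tau)$, where

$$\tau=\tau(\sigma,\sigma')=\mathbb E^0[\tanh(\zeta+\eta)\mid\sigma,\sigma'].$$

This density and all its exponential tilts are $1/s$-strongly log-concave, so they have variance at most $s$. Two consequences follow. First,

$$|\tau-\tanh\zeta|\le\mathbb E^0\big[|\eta|\,\big|\,\sigma,\sigma'\big]\le\varepsilon:=3s+\sqrt s.$$

Second, the density is sub-Gaussian with variance proxy $s$. A law whose mean differs from its mean by $b$ therefore has relative entropy at least $b^2/(2s)$ with respect to it.

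Since $\mathbb E[\eta\mid\sigma]=s\sigma$, the Cauchy–Schwarz inequality gives

$$K_1\ge\frac s2\max(M_0^2,M_1^2),\qquad M_0=\mathbb E[\sigma'-\tau],\quad M_1=\mathbb E[\sigma(\sigma'-\tau)].$$

Both $M_0$ and $M_1$ vanish under $P^0$. Put

$$\mu=\mathbb E\sigma-\mathbb E^0\sigma,\qquad\kappa=\mathbb E\sigma\sigma'-\mathbb E^0\sigma\sigma'.$$

The laws of $(\sigma,\sigma')$ under $P$ and $P^0$ are exchangeable, so their $\ell^1$ distance is at most $|\mu|+|\kappa|$. Therefore

$$|M_0-\mu|\le\varepsilon(|\mu|+|\kappa|),\qquad|M_1-\kappa+\mu\tanh\zeta|\le\varepsilon(|\mu|+|\kappa|).$$

If $|\kappa|\le2|\mu|$, then $|M_0|\ge(1-3\varepsilon)|\mu|$. Otherwise $|M_1|\ge(1-3\varepsilon)|\mu|$. In both cases, for small $s$,

$$K_1\ge\tfrac12(1-3\varepsilon)^2s\mu^2.$$

To bound $D_1$, realize $\eta$ as the endpoint of $\eta_t=t\sigma+B_t$, $0\le t\le s$, with $B$ a Brownian motion. Let $m_t$ and $m_t^0$ be the posterior means of $\sigma$ at time $t$ under $P$ and $P^0$. Both arise from their initial values through the map

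$$m\mapsto\frac{m+\tanh\eta_t}{1+m\tanh\eta_t},$$

whose derivative on $[-1,1]$ is at most $e^{2|\eta_t|}$. Girsanov's formula and data processing give

$$D_1\le\frac12\int_0^s\mathbb E(m_t-m_t^0)^2\,dt\le\tfrac12\big(1+O(\sqrt s)\big)s\mu^2.$$

The constants do not depend on $\zeta$. Averaging over $\zeta$ gives $K_1\ge(1-O(\sqrt s))D_1$.

*The BSC.* Identify the outputs with their signs, and assume $u\ge0$ by symmetry. Put

$$\theta=1-2p,\qquad b=\theta u,\qquad\rho=\frac{1+b}{1-b},\qquad\Lambda=\frac{1-p}p.$$

The function $b\mapsto\ln2-h((1-b)/2)$ is convex, with derivative $\frac12\ln\rho$. The quantity $D_1$ is its increment between $(1-2s)b$ and $b$. Thus

$$D_1\le sb\ln\rho.\tag{12}$$

In $K_1$ we keep only the event $\tilde y=-1$. On this event,

$$P^0[y=1\mid\tilde y,\sigma,\sigma']=q(\sigma+\sigma'),\qquad q(j)=\frac{s\Lambda^j}{1-s+s\Lambda^j}.$$

Let $\pi=P[y=1\mid\tilde y=-1]$ and $\bar q=\mathbb E[q(\sigma+\sigma')\mid\tilde y=-1]$. Write $d(\cdot\|\cdot)$ for the binary relative entropy. Joint convexity gives

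$$K_1\ge\frac{1-b}2\,d(\pi\|\bar q).$$

For small $s$, the function $q$ is convex on $[-2,2]$. Hence

$$q(\sigma+\sigma')=c_0+c_1(\sigma+\sigma')+c_2\sigma\sigma',\qquad c_2\ge0.$$

The laws of $(\sigma,y,\tilde y)$ and $(\sigma',y,\tilde y)$ depend on the law of $\nu$ only through $u$. By Jensen's inequality,

$$\mathbb E[\sigma\sigma'\mid y,\tilde y]=\mathbb E\big[\mathbb E[\sigma\mid\nu,y]^2\,\big|\,y\big]\ge\mathbb E[\sigma\mid y]^2,$$

with equality when $\nu\equiv u$. So $\bar q\ge\bar q_u$, where $\bar q_u$ is the value of $\bar q$ for $\nu\equiv u$.

The functions $\pi/s$ and $\bar q_u/s$ are smooth and positive for $u\in[0,1]$ and small $s\ge0$. At $s=0$ they equal $\rho$ and $\mathbb E[\Lambda^\sigma\mid y=-1]^2=\rho^2$. At $u=0$ they coincide, since the model is then $P^0$. Thus $\bar q_u/\pi-\rho$ vanishes when $s=0$ and when $u=0$, so it is $O(su)$. As $\rho-1\ge2\theta u$, we get

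$$\bar q_u/\pi-1=(1+O(s))(\rho-1).$$

In particular $\bar q\ge\bar q_u\ge\pi$ for small $s$. Using $d(\pi\|q)\ge q-\pi-\pi\ln(q/\pi)$, we obtain

$$K_1\ge\frac{1-b}2\,d(\pi\|\bar q_u)\ge(1-O(s))\,\frac{1+b}2\,s\,(\rho-1-\ln\rho).$$

Finally, $\rho-1-\ln\rho\ge\frac12\ln^2\rho\ge b\ln\rho$. With (12) this gives $K_1\ge(\frac12-O(s))D_1$. $\blacksquare$

## Appendix C: Proof of Lemma 10

Substituting $z=x'/(1-x')$ in (1) gives

$$a(x)=h(x)-\alpha\ln2+E(x),\qquad E(x)=\inf_{0<x'<1}\Big[l\,d(x\|x')+\alpha\ln\big(1+(1-2x')^r\big)\Big].\tag{13}$$

In particular $E(x)\le\alpha\ln(1+(1-2x)^r)$.

We first bound $\delta$. Choose $\delta_0\in(0,1/2)$ with

$$h(\delta_0)<\alpha\ln\frac2{1+e^{-2/e^2}}.$$

By (13), $a<0$ on $[1/(e^2r),\delta_0]$.

For $0<x\le1/(e^2r)$, take $z=\sqrt{x/r}$ in (1). The inequalities $(1+z)^r+(1-z)^r\le2e^{r^2z^2/2}$ and $h(x)\ge-x\ln x$ give

$$\frac{a(x)}x\le\Big(\frac l2-1\Big)\ln(erx)+\ln(er)\le1-\frac l2+\ln(er).$$

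This is negative for large $r$. Hence $\delta>\delta_0$ for large $r$.

Next, (13) gives

$$\Psi_g(x)=R-d(x\|x_g)+E(x).$$

If $|x-x_g|\le r^{-2}$, then

$$E(x)\le\alpha(g+2r^{-2})^r=(1+o(1))\alpha g^r.$$

For the other $x\in[\delta,1-\delta]$, Pinsker's inequality gives

$$\Psi_g(x)\le R-2r^{-4}+(1-2\delta_0)^r<R$$

for large $r$. This proves the upper bound.

For the lower bound, consider the infimum defining $E(x_g)$. Both of its terms are non-negative, because $r$ is even. If $|x'-x_g|\le r^{-2}$, the second term is $(1+o(1))\alpha g^r$. Otherwise the first term is at least $2lr^{-4}$, which is larger for large $r$. Hence $\Psi_g(x_g)=R+E(x_g)\ge R+(1-o(1))\alpha g^r$. $\blacksquare$
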